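\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}

\newcommand{\SO}[1]{\mathrm{SO}(#1)}
\newcommand{\SE}[1]{\mathrm{SE}(#1)}
\newcommand{\dotpr}[2]{\langle #1, #2 \rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\h}{\mathfrak{h}}
\newcommand{\fv}{\mathfrak{v}}
\newcommand{\z}{\mathfrak{z}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\dist}{dist}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Globally convergent bias observers for bounded motions on matrix Lie groups:
when velocity bounds and state measurements can be dropped}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a bounded motion on a connected matrix Lie group whose velocity is measured with a constant bias, and determine when an observer can do without a velocity bound or without a state measurement.
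With a noisy state measurement, a noise gain independent of the speed is attainable on all bounded sets exactly when the Lie algebra is completely solvable.
Otherwise the best gain grows linearly with the speed.
For small noise, one globally exponentially convergent observer attains both orders without knowing any bound.
With no state measurement and a noise free velocity measurement, we propose an observer whose bias error is almost surely $O(\sqrt{\log t/t})$, provided that the group has no compact normal subgroup of positive dimension, the velocity is bounded, and the motion carries an arbitrarily small nondegenerate random vibration.
On all other groups, boundedness never determines the bias.
The exponent $1/2$ is optimal on the special Euclidean group.
Finally, the velocity bound, the state measurement and the vibration can be dropped together exactly on the simply connected completely solvable groups.

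\textbf{Keywords:} Observer design, Lie groups, velocity bias, identifiability
\end{abstract}


\section{Introduction}\label{sec_intro}
A state estimate obtained by integrating a biased velocity measurement drifts.
Observers remove this drift with the help of a second sensor which measures the state, and their convergence proofs usually require a bounded velocity.
In applications, the second sensor may be inaccurate or absent, and the motion may be very fast.
It is hence important to know which of these requirements belong to the problem, and which belong only to a particular design.

Previous designs on Lie groups rely on measurements of the state.
The authors in \cite{Mahony,Khosravian} design bias observers on the group, with almost global or local convergence.
Global convergence is obtained in \cite{Wang} with a hybrid observer, and in \cite{Chang} with an observer in the ambient Euclidean space whose gains depend on a velocity bound.
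The authors in \cite{SC} show that the bound need not be known.
They assume a bounded trajectory, a bounded velocity and an exact measurement of the state, and ask whether the velocity bound can be removed.
On $\SE{3}$, the bounds on linear velocity and position are relaxed in \cite{SC22}.
Other work reduces the measurement.
The authors in \cite{Liu} obtain semiglobal bias estimation from vector outputs, and the authors in \cite{Melis} obtain local convergence on $\SO{3}$ from two scalar outputs under persistent excitation.
A limited range of position or speed is used as a pseudo-measurement in the inertial filters of \cite{Li,Solin}, and a known enclosure is used for localization in \cite{Cheung}.
These three works rest on experiments and simulations.

We keep the assumption of a bounded trajectory with unknown bound, and determine the connected matrix Lie groups on which the other two assumptions of \cite{SC} can be dropped.
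\begin{enumerate}
\item \emph{No velocity bound.}
With exact measurements, differentiation gives the bias at any speed, so we pose the question in the presence of small noise.
A subspace of velocities may be left unbounded, without loss in the noise gain, exactly when the Lie algebra it generates has only real adjoint eigenvalues.
Otherwise speed $M$ and noise $\epsilon$ force a worst case error of order $\min(1,M\epsilon)$ on every estimator (Theorems \ref{thm_noisy} and \ref{thm_hide}).
\item \emph{No state measurement.}
Suppose the velocity measurement is noise free, and the motion is an arbitrary bounded motion of bounded velocity, perturbed by a nondegenerate random vibration.
Then boundedness almost surely determines the bias exactly when the group has no compact normal subgroup of positive dimension.
We give an observer which finds it.
If the inverse of the state has an invertible uniform mean, the observer also recovers the state up to a constant left factor (Theorem \ref{thm_blind}).
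\item \emph{Neither.}
A noise free velocity measurement determines the bias of every bounded motion exactly when the group is simply connected and completely solvable (Theorem \ref{thm_neither}).
\end{enumerate}
For a rigid body in a bounded region, only the angular velocity needs a bound, and under the conditions of item 2 all six biases can be found with no pose sensor.
The observer of items 2 and 3 uses a search with resets, and its convergence is not exponential.

Several tools are borrowed.
Our first observer is a least squares filter \cite{Willems} in the separated bias form of \cite{Friedland}, applied to the ambient model of \cite{Chang}; what is new is its analysis at unbounded speed.
Averaging a drift away by fast motion is the idea of dynamical decoupling \cite{Viola}, which is known to fail for some noncompact groups \cite{Arenz}.
Our second observer tests candidates on a refining grid, as supervisory observers do \cite{Chong}.
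Its analysis uses the norm of an averaged unitary operator, a method applied to products of random matrices in \cite{Shubin,Goldsheid}.
The nonstationary results of \cite{Goldsheid,GK} give exponential growth when no projective measure has a deterministic image.
They do not apply to rigid body motions, whose products grow at most linearly.


\section{Preliminaries}\label{sec_prelim}
Estimates carry a bar.
Matrices have the inner product $\dotpr{A}{B}=\mathrm{trace}(A^TB)$ and the associated norm, and $\pi_V$ is the orthogonal projection onto a subspace $V$.
The letters $C$ and $c$ denote positive constants which may change from line to line.

Let $G\subset \mathrm{GL}(n,\R)$ be a closed connected subgroup of dimension $d\ge1$, let $\g$ be its Lie algebra, and let $\z$ be the center of $\g$.
We write $\Ad_x\delta=x\delta x^{-1}$, and $\dist$ for the left invariant Riemannian distance defined by the norm on $\g$.
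The closed $\theta$-neighbourhood of $Q\subset G$ is $Q^\theta$.
A \emph{motion} is a locally Lipschitz solution of
\begin{align}\label{sys_main}
\dot g=g\xi,\qquad g(t)\in G,\quad \xi(t)\in\g,\quad t\ge0 .
\end{align}
The velocity measurement and, when it is available, the state measurement are
\begin{align*}
\xi_m=\xi+b+w,\qquad A_m=A+N,\qquad A=Fg,
\end{align*}
where $b\in\g$ is constant and $F$ is a constant invertible matrix.
The measurable signals $w(t)\in\g$ and $N(t)\in\R^{n\times n}$ have \emph{noise level} $\epsilon$ if their norms never exceed $\epsilon$.
The observer errors are $E_A=A-\bar A$ and $E_b=b-\bar b$.

\begin{assum}\label{as_traj}
The motion is bounded, i.e., it stays in an unknown compact set $K\subset G$.
\end{assum}
This is equivalent to the trajectory assumption of \cite{SC}.
The next assumption is used only in Theorem \ref{thm_blind} and the results related to it.

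\begin{assum}\label{as_vib}
For every integer $j\ge0$ and $s\in[0,1]$, $g(j+s)=g_0(j+s)\exp u_j(s)$.
Here $g_0$ is an unknown deterministic motion with bounded velocity, and the $u_j:[0,1]\to\g$ are independent copies of a random function $u$ with unknown law.
The function $u$ vanishes at $0$ and $1$ and has a deterministic Lipschitz bound.
It is nondegenerate: for every $l$, the support of its law in the uniform norm contains $\sum_{i\le l}z_i\sin(i\pi s)$ for all sufficiently small $z\in\g^l$.
\end{assum}
An example is $u(s)=\sigma\sum_{i\ge1}2^{-i}\zeta_i\sin(i\pi s)$, with the $\zeta_i$ independent and uniform in the unit ball of $\g$, and $\sigma>0$ arbitrarily small.
When both assumptions are made, $K$ is deterministic.

If $g,g'$ are motions with velocities $\xi,\xi'$, then $e=g'g^{-1}$ satisfies
\begin{align}\label{eq_twin}
\dot e=e\,\Ad_g(\xi'-\xi).
\end{align}
Right translation by $x^{-1}$ is Lipschitz, with the operator norm of $\Ad_x$ as its constant.
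Hence, if $\kappa$ bounds the operator norms of $\Ad_g^{\pm1}$ on $[t_0,t]$,
\begin{align}\label{eq_compare}
\dist(g(t),g'(t))\le\kappa^2\Big(\dist(g(t_0),g'(t_0))+\int_{t_0}^t\|\xi'-\xi\|\,ds\Big).
\end{align}
We call $g$ and $g'$ \emph{twins} if $\xi'-\xi$ is a nonzero constant $\delta$.
Twins with biases $b$ and $b-\delta$ give the same velocity measurement.
We say that \emph{boundedness determines the bias} of $g$ if $g$ has no bounded twin.

A subspace $\fv\subset\g$ is \emph{split} if $\ad_X:\g\to\g$ has only real eigenvalues for every $X$ in the Lie algebra $\h$ generated by $\fv$.
Then $\h$ is solvable, because the compact part of a Cartan decomposition of a nonzero Levi factor would supply nonreal eigenvalues.
By Lie's theorem, a solvable Lie algebra of real matrices with real eigenvalues preserves a complete flag \cite[Chapter I]{Knapp}.
So the maps $\ad_X$, $X\in\h$, are triangular in a common orthonormal basis.
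The algebra $\g$ is itself split exactly when it is \emph{completely solvable}, i.e., has ideals $0=\g_0\subset\g_1\subset\dots\subset\g_d=\g$ with $\dim\g_k=k$.

A compact set $Q\subset G$ is \emph{confining} if it contains no coset of a nontrivial closed connected normal subgroup.
If $G$ has no compact normal subgroup of positive dimension, every compact set is confining.
Left translates of a confining set $Q$ are confining, and so is $Q^\theta$ for small $\theta$.
Indeed, suppose that $Q^{1/i}$ contains such a coset $x_i\mathcal N_i$ for every $i$.
Take unit vectors $\omega_i$ in the Lie algebra of $\mathcal N_i$, and a subsequence with $x_i\to x$ and $\omega_i\to\omega$.
Every finite product of elements $\exp(s\Ad_y\omega)$ is a limit of elements of the $\mathcal N_i$.
Hence $Q$ contains $x\mathcal N$, where $\mathcal N$ is the closure of the group of these products, which is a contradiction.


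\section{Proposed Observers}\label{sec_observer}

\subsection{Observer without a velocity bound}
Choose $\lambda>0$, and consider the observer
\begin{align}\label{sys_ls}
\begin{aligned}
\dot\Pi&=\xi_m^T\Pi+\Pi\xi_m+2\lambda\Pi+I-\Pi^2, & \Pi(0)&=I,\\
\dot Z&=Z\xi_m+(A_m-Z)\Pi, & Z(0)&=\bar A(0),\\
\dot\Psi a&=(\Psi a)(\xi_m-\Pi)+A_ma\quad(a\in\g), & \Psi(0)&=0,\\
\dot\Gamma&=-2\lambda\Gamma+\Psi^*\Psi, & \Gamma(0)&=\mathrm{id}_\g,\\
\dot\gamma&=-2\lambda\gamma+\Psi^*(Z-A_m), & \gamma(0)&=\bar b(0),
\end{aligned}
\end{align}
with outputs $\bar b=\Gamma^{-1}\gamma$ and $\bar A=Z-\Psi\bar b$.
Here $\Psi(t):\g\to\R^{n\times n}$ is linear and $\Psi^*$ is its adjoint.
The solution $\Pi$ of the Riccati equation exists and is positive definite for all $t\ge0$, and so is $\Gamma$.
The observer uses neither $F$ nor any bound.

\begin{thm}\label{thm_noisy}
Let $\fv\subset\g$ be split, possibly $\fv=0$.
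Suppose that Assumption \ref{as_traj} holds and $\|b\|\le B$.
Let $M(t)$ be the essential supremum of $\|\xi-\pi_\fv\xi\|$ on $[\max(0,t-1),t]$.
There are $C,\epsilon_0>0$, depending only on $G,\fv,F,K,B$ and $\lambda$, such that for every noise level $\epsilon\le\epsilon_0$, all $(\bar A(0),\bar b(0))\in\R^{n\times n}\times\g$ and all $t\ge0$,
\begin{align*}
\|E_A(t)\|+\|E_b(t)\|\le C(1+M(t))\Delta,\qquad
\Delta=e^{-\lambda t}\big(\|E_A(0)\|+\|E_b(0)\|\big)+\epsilon .
\end{align*}
\end{thm}

\begin{proof}
Take $\epsilon_0\le1$ and fix $t$.
For $a\in\g$, the matrix $Z_a=Z-\Psi a$ satisfies $\dot Z_a=Z_a\xi_m-A_ma+(A_m-Z_a)\Pi$, and $\bar b(t)$ minimizes
\begin{align*}
J(a)=e^{-2\lambda t}\|a-\bar b(0)\|^2+\int_0^te^{-2\lambda(t-s)}\|A_m-Z_a\|^2ds .
\end{align*}
Let $X$ solve $\dot X=X\xi_m-A_ma+W$ for some signal $W$, and define $V=\dotpr{(X-Z_a)\Pi^{-1}}{X-Z_a}$.
Differentiating $V$, the terms containing $\xi_m$ cancel and we get
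\begin{align}\label{eq_square}
\dot V+2\lambda V+\|A_m-Z_a\|^2=\|A_m-X\|^2+\|W\|^2-\|W-(X-Z_a)\Pi^{-1}\|^2 .
\end{align}
Taking $a=b$, $X=A$ and $W=Nb-Aw$, and integrating, gives $J(b)\le C\Delta^2$.
Next take $a=\bar b(t)$ and $W=(X-Z_a)\Pi^{-1}$, and solve for $X$ backwards from $X(t)=\bar A(t)$.
Then $V(t)=0$, and equation \eqref{eq_square} gives
\begin{align}\label{eq_fit}
\begin{aligned}
&e^{-2\lambda t}\big(\|a-\bar b(0)\|^2+\|X(0)-\bar A(0)\|^2\big)\\
&\qquad+\int_0^te^{-2\lambda(t-s)}\big(\|A_m-X\|^2+\|W\|^2\big)ds=J(a)\le C\Delta^2 .
\end{aligned}
\end{align}
Put $\delta=E_b(t)$ and $D=(X-A)g^{-1}$.
Then
\begin{align*}
\dot D=F\Ad_g\delta+U,\qquad U=\big[(X-A)(b+w)+Aw-Na+W\big]g^{-1}.
\end{align*}
By \eqref{eq_fit}, the integrals over $[\max(0,t-1),t]$ satisfy
\begin{align}\label{eq_DU}
\int\|D\|\le C\Delta,\qquad\int\|U\|\le C(\Delta+\epsilon\|\delta\|).
\end{align}
If $t\le1$, then \eqref{eq_fit} also bounds $\|\delta\|$ and $\|D(0)\|$ by $C\Delta$.
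Hence $\|D(t)\|\le C\Delta$, and the claim follows since $E_A(t)=-D(t)g(t)$.

Let $t\ge1$, and put $\tau=c_0/(1+M(t))$ with $c_0\le1/2$ to be chosen.
On an interval $[s,s+\tau]\subset[t-1,t]$, write $g=ph$, where $\dot h=h\,\pi_\fv\xi$ and $h(s)=I$.
Then $\dot p=\Ad_g(\xi-\pi_\fv\xi)\,p$.
Hence $p$ and $h$ stay in a compact set which depends only on $K$, and $\|\Ad_p-\Ad_{g(s)}\|\le Cc_0$.
Since $\fv$ is split, $\Ad_h$ is triangular with positive diagonal entries.
These entries are bounded away from $0$ because $\Ad_h^{-1}$ is bounded.
The time average of $\Ad_h$ has the same properties and is bounded, so it has a bounded inverse.
For small $c_0$, this gives
\begin{align*}
c\tau\|\delta\|\le\Big\|F\int_s^{s+\tau}\Ad_g\delta\Big\|\le\|D(s+\tau)\|+\|D(s)\|+\int_s^{s+\tau}\|U\| .
\end{align*}
Integrating over $s\in[t-1,t-\tau]$ and using \eqref{eq_DU}, we get $\|\delta\|\le C\Delta/\tau+C\epsilon\|\delta\|$.
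The last term is absorbed if $\epsilon_0$ is small.
Finally, $\|D(t)\|\le\int_{t-1}^t(\|D\|+\|\dot D\|)\le C(\Delta+\|\delta\|)$.
\end{proof}

If $\g$ is completely solvable, we may take $\fv=\g$ and $M(t)=0$.
The convergence is then globally exponential, with a noise gain which does not depend on the velocity.
On every group, the choice $\fv=0$ gives a gain at most linear in the speed.
The next theorem shows that neither the condition on $\fv$ nor the linear growth can be improved, by any estimator.

\begin{thm}\label{thm_hide}
Let $\fv\subset\g$ be a subspace which is not split.
There are a compact set $K\subset G$ and $c>0$ such that the following holds for all $M\ge1$ and $\epsilon>0$.
Two motions in $K$, with $\|\xi\|\le M+1$ and $\|\xi-\pi_\fv\xi\|\le1$, give identical measurements $(\xi_m,A_m)$ for all $t\ge0$ under noise of level $\epsilon$, while their biases have norm at most $1$ and differ by $c\min(1,M\epsilon)$.
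\end{thm}

\begin{proof}
Let $\h$ be the Lie algebra generated by $\fv$.
Every element of the connected Lie subgroup $H$ with Lie algebra $\h$ is a finite product of exponentials of elements of $\fv$ \cite{JS}.
Some $X\in\h$ has an adjoint eigenvalue $\alpha+i\beta$ with $\beta\ne0$.
Let $\omega$ be the real part of an eigenvector, scaled to unit norm, and put $h_0=\exp(\pi X/\beta)$.
Then $\Ad_{h_0}\omega=-e^{\pi\alpha/\beta}\omega$.
Choose $h_1,\dots,h_l\in H$ such that the vectors $\Ad_{h_i}\omega$ span the linear hull $\mathcal V$ of $\Ad_H\omega$.
Every element of $\mathcal V$ is a nonnegative combination of the vectors $\Ad_{h_i}\omega$ and $\Ad_{h_ih_0}\omega$.

Take a closed path in $H$ with unit velocities in $\fv$ which visits all the points $h_i$ and $h_ih_0$.
The integral of $\Ad_x\omega$ along this path lies in $\mathcal V$, so it can be cancelled by resting at these points for suitable times.
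We obtain a periodic motion $\ell$, with period $P$ and with velocity in the unit ball of $\fv$, such that
\begin{align}\label{eq_loop}
\int_0^P\Ad_{\ell(s)}\omega\,ds=0 .
\end{align}
Define $g(t)=\ell(Mt)$, $\delta=c\min(1,M\epsilon)\omega$, $\eta(t)=\int_0^t\Ad_g\delta\,ds$ and $g'=\exp(\eta)g$.
By \eqref{eq_loop}, $\|\eta\|\le C\|\delta\|/M$, so both motions stay in a fixed compact set.
By \eqref{eq_twin}, $\xi'=\xi+\delta+r$ with $\|r\|\le C\|\eta\|\|\delta\|$.
Give $g$ zero bias and zero noise, and give $g'$ the bias $-\delta$ and the noise $w=-r$, $N=F(g-g')$.
The measurements agree, and all the stated bounds hold if $c$ is small.
\end{proof}


\subsection{Observer without a state measurement}\label{sec_blind}
From now on, only $\xi_m=\xi+b$ is measured.
Fix confining sets $Q_1,Q_2,\dots$ such that every confining set lies in the interior of one of them.
One may list the confining finite unions of closed balls with rational radii and centers in a countable dense set.
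If $G$ has no compact normal subgroup of positive dimension, one may simply take $Q_i=\{x\in G:\|x\|+\|x^{-1}\|\le i\}$.
Identify $\g$ with $\R^d$ by an orthonormal basis.

The observer works in consecutive stages $j=1,2,\dots$ and keeps a counter $m$, initially $1$.
In stage $j$, put $L=2^j$.
The \emph{candidates} are the points $a\in(mL)^{-1}\mathbb Z^d$ with $\|a\|\le m$, ordered by increasing distance from the current $\bar b$.
A \emph{trial} of $a$ begun at time $t_0$ integrates
\begin{align}\label{sys_trial}
\dot y=y(\xi_m-a),\qquad y(t_0)=I,\qquad t_0\le t\le t_0+L .
\end{align}
The candidate \emph{passes} if, for some $i\le m$, $y$ stays in $Q_i$ throughout the trial.
At the end of the stage, $\bar b$ is reset to the first candidate in the order which passed.
If none passed, $m$ is increased by $1$ instead.
In the \emph{parallel} form, all trials of a stage run simultaneously.
In the \emph{serial} form they run one after another until the first pass, so that only one copy of \eqref{sys_trial} is needed.
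The state estimate evolves in the ambient space according to
\begin{align}\label{sys_state}
\dot{\bar A}=\bar A(\xi_m-\bar b)+k(t)(I-\bar A),\qquad k(t)=(1+t)^{-1/(d+3)} .
\end{align}

\begin{thm}\label{thm_blind}
Suppose that Assumptions \ref{as_traj} and \ref{as_vib} hold, $K$ is confining, and the center of $G$ contains no circle subgroup.
Then almost surely, for every $b$ and all $(\bar A(0),\bar b(0))$, the following hold.
\begin{enumerate}
\item[(a)] $\|E_b(t)\|=O(\sqrt{\log t/t})$ in the parallel form, and $\|E_b(t)\|=O(t^{-1/(d+2)}\log t)$ in the serial form.
\item[(b)] If $g^{-1}$ has a uniform mean $F_0$, i.e., $T^{-1}\int_t^{t+T}\Ex g^{-1}ds\to F_0$ uniformly in $t$ as $T\to\infty$, then $\bar A(t)-F_0g(t)\to0$.
\end{enumerate}
If $G$ has no compact normal subgroup of positive dimension, the conditions on $K$ and on the center hold automatically, and almost surely $g$ has no bounded twin.
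If $G$ has such a subgroup, every bounded motion has a bounded twin.
\end{thm}

The mean in (b) exists whenever $g_0$ is periodic or almost periodic, since $\Ex g^{-1}$ is then almost periodic.
When $F_0$ is invertible, the observer thus reconstructs a signal of the same form as the one measured in \cite{SC}.

The proof needs two lemmas.
Let $\mu$ be a right Haar measure on $G$, so that the translations $(T_xf)(y)=f(yx)$ are unitary on $L^2(\mu)$.
For a continuous $p:[0,1]\to G$, a bounded measurable $v:[0,1]\to\g$ and $\delta\in\g$, let $h(p,v,\delta)=e(1)$, where
\begin{align*}
\dot e=e\,\Ad_{p\exp v}\delta,\qquad e(0)=I .
\end{align*}

\begin{lem}\label{lem_gap}
Let $Q$ be confining, let $u$ be as in Assumption \ref{as_vib}, and let $M,B,\eta>0$.
There is $c>0$ such that
\begin{align*}
\|\Ex\,T_{h(p,u,\delta)}f\|_{L^2}\le(1-c\|\delta\|^2)\|f\|_{L^2}
\end{align*}
whenever $f$ vanishes outside $Q$, $p$ is $M$-Lipschitz with $p(1)=I$, $\|\delta\|\le B$ and $\|\delta-\pi_\z\delta\|\ge\eta\|\delta\|$.
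\end{lem}

\begin{proof}
Put $D_f(x)=\|T_xf-f\|_{L^2}$, so that $D_f(xy)\le D_f(x)+D_f(y)$ and $D_f(x^{-1})=D_f(x)$.
If $u'$ is an independent copy of $u$, then
\begin{align}\label{eq_var}
\|\Ex\,T_{h(p,u,\delta)}f\|_{L^2}^2=\|f\|_{L^2}^2-\tfrac12\Ex\,D_f\big(h(p,u',\delta)^{-1}h(p,u,\delta)\big)^2 .
\end{align}
Suppose that the lemma is false.
Then there are $f_i$ of unit norm, paths $p_i$, and $\delta_i=r_i\omega_i$ with $r_i>0$ and $\|\omega_i\|=1$, for which the expectation on the right of \eqref{eq_var} is $o(r_i^2)$.
Passing to a subsequence, $p_i\to p$ uniformly, $r_i\to r\ge0$ and $\omega_i\to\omega\notin\z$.
Write $D_i=D_{f_i}$, and define
\begin{align*}
H=\{x\in G:\ D_i(x_i)\to0\text{ for some sequence }x_i\to x\}.
\end{align*}
This is a subgroup.
It is closed, because it is the set where the $1$-Lipschitz functions $x\mapsto\inf_y(\dist(x,y)+D_i(y))$ tend to $0$.
Let $\h$ be its Lie algebra.
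We show that $H$ contains a nontrivial closed connected normal subgroup.

Let $v$ lie in the support of $u$.
Every neighbourhood of $(v,0)$ contains $(u,u')$ with positive probability.
Shrinking the neighbourhoods slowly, we find $v_i\to v$ and $v_i'\to0$ such that
\begin{align*}
k_i=h(p_i,v_i',\delta_i)^{-1}h(p_i,v_i,\delta_i)\quad\text{satisfies}\quad D_i(k_i)=o(r_i).
\end{align*}
If $r>0$, it follows that
\begin{align}\label{eq_inH}
h(p,0,r\omega)^{-1}h(p,v,r\omega)\in H .
\end{align}
If $r=0$, then $k_i=I+r_i\Lambda(v)+o(r_i)$, where $\Lambda(v)=\int_0^1\Ad_p(\Ad_{\exp v}\omega-\omega)\,ds$.
For each $s>0$, the powers $k_i^{\lfloor s/r_i\rfloor}$ tend to $\exp(s\Lambda(v))$, and $D_i$ of these powers tends to $0$.
Hence
\begin{align}\label{eq_inh}
\Lambda(v)\in\h .
\end{align}
For $v=\sum_{i\le l}z_i\sin(i\pi s)$, the left sides of \eqref{eq_inH} and \eqref{eq_inh} define real analytic maps of $z\in\g^l$ into $G/H$ and $\g/\h$ respectively.
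By nondegeneracy, the relevant map is constant near $z=0$, hence everywhere.
By uniform approximation, the relevant inclusion holds for all continuous $v$ vanishing at the endpoints.
By bounded pointwise approximation, it holds for $v=X\mathbf 1_{[1-s,1]}$ with $X\in\g$ and $0<s<1$.
Differentiating at $s=0$ and using $p(1)=I$, we get $\Ad_{\exp X}\omega-\omega\in\h$ in both cases.
By analyticity and connectedness of $G$, $\h$ contains the span of all the vectors $\Ad_x\omega-\omega$, $x\in G$.
This span is $\Ad$-invariant, and it is nonzero because $\omega\notin\z$.
The closure $\mathcal N\subset H$ of the subgroup it generates is nontrivial, connected and normal.

Since $Q$ is confining, for each $x\in Q$ there is $y\in\mathcal N$ with $xy\notin Q$.
By compactness, there are $y_1,\dots,y_q\in H$ and $\theta>0$ such that each $x\in Q$ has $xy_l\notin Q^\theta$ for some $l$.
Choose $y_{l,i}\to y_l$ with $D_i(y_{l,i})\to0$.
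For large $i$, each $x\in Q$ has $f_i(xy_{l,i})=0$ for some $l$.
Hence $1=\|f_i\|_{L^2}^2\le\sum_lD_i(y_{l,i})^2\to0$, which is a contradiction.
\end{proof}

\begin{lem}\label{lem_escape}
Under the hypotheses of Theorem \ref{thm_blind}, let $Q$ be confining and $B>0$.
Let $y_\delta$ solve $\dot y=y(\xi+\delta)$ with $y(t_0)=I$.
There are $C,c>0$ such that, for all integers $t_0\ge0$, $L\ge1$ and all $\rho\ge C/L$,
\begin{align*}
\mathbb P\big(y_\delta([t_0,t_0+L])\subset Q\text{ for some }\delta\text{ with }\rho\le\|\delta\|\le B\big)\le CL^de^{-c\rho^2L}.
\end{align*}
\end{lem}

\begin{proof}
Choose $\theta>0$ such that $Q'=Q^\theta$ is confining.
Let $S_\delta$ be the random set of those $x\in G$ for which $xy_\delta$ stays in $Q'$ on $[t_0,t_0+L]$.
We claim that, for some $C_1$,
\begin{align}\label{eq_survive}
\Ex\,\mu(S_\delta)\le\mu(Q')e^{-c\|\delta\|^2L}\qquad\text{if }C_1/L\le\|\delta\|\le B+1 .
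\end{align}

The identity component of the center is closed and contains no circle, so $\exp:\z\to G$ is proper.
Let $D_0$ be the diameter of $Q'K^{-1}$, and choose $C_1$ such that $\dist(I,\exp z)>D_0+1$ for all $z\in\z$ with $\|z\|\ge C_1/2$.
Let $\kappa$ bound $\Ad$ on $K$, and put $\eta=\min(1/2,1/(\kappa C_1))$.

Suppose first that $z=\pi_\z\delta$ satisfies $\|\delta-z\|<\eta\|\delta\|$, and let $x\in S_\delta$.
Then $e=xy_\delta g^{-1}$ stays in $Q'K^{-1}$.
By \eqref{eq_twin}, the curve $e(t_0+s)\exp(-sz)$ has speed at most $\kappa\eta\|\delta\|$.
Hence $\dist(I,\exp sz)\le D_0+s\kappa\eta\|\delta\|$, which fails at $s=C_1/\|\delta\|\le L$.
So $S_\delta$ is empty in this case.

Otherwise, put $p_j(s)=g_0(j+1)^{-1}g_0(j+s)$.
These paths have a common Lipschitz bound and end at $I$.
By \eqref{eq_twin}, the increments of $y_\delta$ are
\begin{align*}
\Phi_j=y_\delta(j)^{-1}y_\delta(j+1)=p_j(0)^{-1}h(p_j,u_j,\delta),
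\end{align*}
and they are independent.
With $P_j=\Ex\,T_{\Phi_j}$, the probability that $xy_\delta$ lies in $Q'$ at all integer times of the interval is the value at $x$ of
\begin{align*}
\mathbf 1_{Q'}P_{t_0}\mathbf 1_{Q'}P_{t_0+1}\cdots\mathbf 1_{Q'}P_{t_0+L-1}\mathbf 1_{Q'} .
\end{align*}
By Lemma \ref{lem_gap}, this function has $L^2$ norm at most $\mu(Q')^{1/2}(1-c\|\delta\|^2)^L$.
It vanishes outside $Q'$, so the Cauchy--Schwarz inequality gives \eqref{eq_survive}.

By \eqref{eq_compare}, there is $\theta_1\in(0,1]$ such that, if $y_\delta$ stays in $Q$, then $S_{\delta'}$ contains the ball of radius $\theta_1$ about $I$ whenever $\|\delta'-\delta\|\le\theta_1/L$.
Let $\rho\ge2\max(1,C_1)/L$.
On the event in the lemma, the integral of $\mu(S_{\delta'})$ over $\rho/2\le\|\delta'\|\le B+1$ is therefore at least $cL^{-d}$.
By \eqref{eq_survive}, its expectation is at most $Ce^{-c\rho^2L}$.
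Markov's inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_blind}]
We first show that the counter is bounded.
Each set $x^{-1}K$ lies in the interior of some $Q_i$.
By compactness, there are $i_*$ and $\theta>0$ such that, for every $x\in K$, the set $(x^{-1}K)^\theta$ lies in some $Q_i$ with $i\le i_*$.
The grid point $a$ nearest to $b$ satisfies $L\|a-b\|\le\sqrt d/m$.
By \eqref{eq_compare}, its trial stays within $C/m$ of $g(t_0)^{-1}g(t)$.
Hence there is $m_*$ such that, when $m\ge m_*$, this point is a candidate and passes whenever it is tried.
Consequently $m\le m_*$ at all times, and all but finitely many stages end with a pass.

Stage $j$ has $O(L^d)$ trials, where $L=2^j$.
So for large $j$, its trials begin at integer times $t_0\le L^{d+2}$.
Apply Lemma \ref{lem_escape} to $Q_1,\dots,Q_{m_*}$, with an integer $B\ge m_*+\|b\|$ and with $\rho_j=C_2\sqrt{j/2^j}$.
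If $C_2$ is large, the probabilities are summable over all these $t_0$ and all large $j$.
By the Borel--Cantelli lemma, almost surely, for all large $j$, every candidate which passes in stage $j$ is within $\rho_j$ of $b$.
Only countably many pairs $(m_*,B)$ occur, so one event of probability $1$ serves for all $b$ and all initial values.

During stage $j+1$ we thus have $\|E_b\|\le\rho_j$ and $t\ge2^j$.
In the parallel form also $t\le2^{j+2}$, which gives the first rate.
In the serial form, stage $j$ tries only candidates within $\rho_{j-1}+\rho_j$ of $\bar b$, so its duration is
\begin{align}\label{eq_duration}
O\big(2^j(2^j\rho_j)^d\big).
\end{align}
Hence $t\le C2^{j(1+d/2)}j^{d/2}$ during stage $j+1$, and $\rho_j^{d+2}\le Cj^{d+1}/t$.
This proves (a).

For (b), put $X=\bar Ag^{-1}$.
Differentiating along \eqref{sys_main} and \eqref{sys_state}, we get $\dot X=X\Ad_gE_b+k(g^{-1}-X)$.
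Define
\begin{align*}
Y(t)=\int_0^t\phi_t(s)g^{-1}(s)\,ds,\qquad\phi_t(s)=k(s)\exp\Big(-\int_s^tk\Big).
\end{align*}
Then $Y$ is bounded and $\dot Y=k(g^{-1}-Y)$.
By (a), $\|E_b\|=o(k)$, so $\frac{d}{dt}\|X-Y\|\le-k\|X-Y\|+o(k)(1+\|X-Y\|)$.
Since $\int_0^\infty k=\infty$, $X-Y\to0$.
It remains to show that $Y\to F_0$.

The weight $\phi_t$ is nondecreasing because $\dot k+k^2\ge0$.
It is at most $k(t)$, and its integral increases to $1$ as $t\to\infty$.
For each $\nu>0$, the hypothesis of (b) gives $\|\int_s^t(\Ex g^{-1}-F_0)\|\le\nu(t-s)+C_\nu$.
Integrating by parts, $\|\int_0^t\phi_t(\Ex g^{-1}-F_0)\|\le\nu+C_\nu k(t)$, and hence $\Ex Y\to F_0$.
At an integer time $t$, $Y-\Ex Y$ is a sum of independent centered terms bounded by $C\int_j^{j+1}\phi_t$, and the squares of these bounds sum to at most $Ck(t)$.
Hoeffding's inequality gives $\mathbb P(\|Y-\Ex Y\|>\nu)\le Ce^{-c\nu^2/k(t)}$, which is summable in $t$.
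Since $\dot Y\to0$, we conclude that $Y\to F_0$ almost surely.

Suppose that $G$ has no compact normal subgroup of positive dimension.
Then every compact set is confining, and the center contains no circle.
A bounded twin would keep some $y_\delta$ with $\delta\ne0$ and $t_0=0$ in some $Q_i$ forever.
This has probability $0$, by Lemma \ref{lem_escape} with $L\to\infty$ and countably many choices of $i$, $\rho$ and $B$.
Conversely, let $\delta\ne0$ lie in the Lie algebra of a compact normal subgroup $\mathcal N$.
The solution of $\dot e=e\Ad_g\delta$, $e(0)=I$, stays in $\mathcal N$, so $eg$ is a bounded twin of any bounded motion $g$.
\end{proof}


\subsection{Observer without either}

\begin{thm}\label{thm_neither}
No two bounded motions on $G$ are twins if and only if $\g$ is completely solvable and $G$ is simply connected.
In this case, both forms of the observer of Section \ref{sec_blind} satisfy $\|E_b(t)\|=O(1/t)$ under Assumption \ref{as_traj} alone, for every $b$ and $\bar b(0)$.
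\end{thm}

\begin{proof}
A connected Lie group is diffeomorphic to the product of a maximal compact subgroup and a Euclidean space \cite{HN}.
So if $G$ is not simply connected, it contains a circle $\exp(\R\delta)$, and the motions $I$ and $\exp(t\delta)$ are bounded twins.
If $\g$ is not completely solvable, take $\ell$ and $\omega$ as in \eqref{eq_loop} with $\fv=\g$.
Let $g$ traverse $\ell$ repeatedly, the $j$th time in time $P/j$.
These times have infinite sum.
By \eqref{eq_loop}, the $j$th traversal multiplies the solution of $\dot e=e\Ad_g\omega$ by $I+O(j^{-2})$.
Hence $e$ and $e^{-1}$ are bounded, and $g$ and $eg$ are bounded twins.

Now let $\g$ be completely solvable and $G$ simply connected.
We claim that for each compact $Q\subset G$ there is $C$ such that twins which both stay in $Q$ for a time $L$ satisfy $\|\delta\|L\le C$.
Suppose not, and rescale time by $\|\delta\|$ in \eqref{eq_twin}.
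We obtain solutions of $\dot e_i=e_iS_i(t)\omega_i$, $e_i(0)=I$, which stay in a fixed compact set on intervals of length tending to infinity.
Here $\|\omega_i\|=1$ and $S_i(t)\in\Ad_Q$.
The maps $S_i(t)$ are bounded and triangular with respect to the ideals $\g_k$, with diagonal entries at least some $c>0$.
Pass to a subsequence such that $\omega_i\to\omega$, $e_i\to e$ locally uniformly, and $S_i\to S$ weak-$*$ on bounded intervals.
Then $S(t)$ has the same properties almost everywhere, $\dot e=eS(t)\omega$, and $e$ stays in a compact set for all $t\ge0$.

Let $\omega\in\g_k\setminus\g_{k-1}$.
Then $e$ stays in the connected normal subgroup $G_k$ with Lie algebra $\g_k$.
Connected normal Lie subgroups of a simply connected Lie group are closed and simply connected \cite[Section 3.18]{Var}.
Hence the linear form on $\g_k$ which vanishes on $\g_{k-1}$ and equals $1$ at $\omega$ integrates to a homomorphism $\chi:G_k\to\R$, and $\chi(e)$ is bounded.
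But $\frac{d}{dt}\chi(e)\ge c$.
This contradiction proves the claim, which excludes bounded twins.

In particular $G$ contains no circle, so every compact set is confining.
The first paragraph of the proof of Theorem \ref{thm_blind} does not use Assumption \ref{as_vib}, and shows that $m$ is bounded and that all late stages end with a pass.
Apply the claim to the trial $y$ and the motion $g(t_0)^{-1}g$.
Every candidate which passes in stage $j$ is then within $\rho_j=C2^{-j}$ of $b$.
By \eqref{eq_duration}, stage $j$ lasts $O(2^j)$ in either form, and the rate follows.
\end{proof}


\section{Rigid Body Examples}\label{sec_example}
We illustrate the theorems analytically.
Write elements of $\SE{3}$ as $(R,p)$ and velocities as $(\Omega,v)$, so that $\dot R=R\hat\Omega$ and $\dot p=Rv$, where $\hat xy=x\times y$.
The adjoint eigenvalues of $(\Omega,v)$ are $0$ and $\pm i\|\Omega\|$.
Hence the split subspaces are exactly those consisting of translations.
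By Theorems \ref{thm_noisy} and \ref{thm_hide}, the best noise gain in a bounded region is governed by the angular speed alone.

The group $\SE{3}$ has no nontrivial compact normal subgroup.
So Theorem \ref{thm_blind} recovers both biases of a vibrating body in an unknown bounded region, with no pose sensor.
The vibration cannot be omitted, since rest and uniform rotation in place are twins.

On $\SO{3}$, the center is trivial and every compact proper subset is confining.
Under Assumption \ref{as_vib}, a noise free gyroscope therefore determines its own bias as soon as the attitude avoids some unknown nonempty open set.
If the attitude stays within an angle less than $\pi/2$ of an unknown reference, uniformly in time, then neither vibration nor a velocity bound is needed.
To see this, let the $Q_i$ be the balls of rational angular radius less than $\pi/2$ with centers in a countable dense set.
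Consider twins which stay in balls of radius $r<\pi/2$, and translate both centers to $I$.
Let $q,q'$ be their unit quaternions with positive real part, and $\delta\in\R^3$ the difference of their angular velocities.
Both $q'\delta$ and $\delta q$ make an angle of at most $r/2$ with $\delta$, so
\begin{align*}
\frac{d}{dt}\dotpr{q'q^{-1}}{\delta}=\frac12\dotpr{q'\delta}{\delta q}\ge\frac12\|\delta\|^2\cos r .
\end{align*}
Over a time $L$ this gives $\|\delta\|L\le4/\cos r$, and $\|E_b(t)\|=O(1/t)$ follows as in Theorem \ref{thm_neither}.

Finally, we show that the parallel rate in Theorem \ref{thm_blind} is optimal on $\SE{3}$ up to logarithmic factors.

\begin{prop}\label{prop_lower}
Let $G=\SE{3}$, and fix any law of $u$ allowed by Assumption \ref{as_vib}.
There are $C,c>0$ such that the following holds for every $T=2^J$, $J\ge1$, and every estimator of $b$ from $\xi_m|_{[0,T]}$.
For some $g_0$ with position and velocity bounded by $C$, and some $b$ with $\|b\|\le1$, the error is at least $c(TJ^3)^{-1/2}$ with probability at least $1/4$.
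\end{prop}

\begin{proof}
Let $g_0=(R_0,p_0)$ with $R_0(t)=\exp(\pi t\hat e_3)$.
The attitude $R$ of $g$ depends only on the vibration.
The matrices $\int_{2j}^{2j+2}R\,ds$ are independent, with common mean $(I+R_0(1))\,\Ex\int_0^1R\,ds$.
This mean has rank at most $1$.
Let $\omega\in\R^3$ be a unit vector in its kernel.

We choose $p_0$ at random, independently of the vibration.
For each dyadic interval $S\subset[0,T]$, let $H_S$ equal $1$ on the left half of $S$, $-1$ on the right half, and $0$ elsewhere.
Include the constant function $1$ as one more member of this Haar basis, with $|S|=T$.
Put $p_0(0)=0$, $\dot p_0=0$ after time $T$, and on $[0,T]$
\begin{align*}
\dot p_0=\sum_S\alpha_S\zeta_SH_S,\qquad
\alpha_S=\begin{cases}1/(J|S|),&|S|\ge2,\\ |S|^{1/4},&|S|\le1.\end{cases}
\end{align*}
The $\zeta_S$ are independent, and their common density is the square of a smooth nonnegative function supported in the unit ball of $\R^3$.
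Each scale contributes at most $\alpha_S$ to $\|\dot p_0\|$ and at most $\alpha_S|S|$ to $\|p_0\|$.
Hence both are bounded independently of $T$.

Compare the bias $0$ with the bias $(0,\rho\omega)$.
Given the vibration, $\xi_m$ is a fixed function of $\dot p_0+Rb_v$, where $b_v$ is the linear velocity bias.
The change of bias is therefore equivalent to shifting each $\zeta_S$ by $\rho w_S/\alpha_S$, where $w_S=|S|^{-1}\int H_SR\omega\,ds$.
By the choice of $\omega$, $\Ex\|w_S\|^2\le2/|S|$ for $|S|\ge2$.
Since $R$ is Lipschitz, $\|w_S\|\le C|S|$ for $|S|\le1$.
There are $T/|S|$ intervals of each length, so
\begin{align*}
\sum_S\frac{\Ex\|w_S\|^2}{\alpha_S^2}\le2TJ^2(J+1)+CT\sum_{l\ge0}2^{-l/2}\le CTJ^3 .
\end{align*}
The squared Hellinger distance between the density of $\zeta_S$ and its translate by $x$ is at most $C\|x\|^2$.
The squared Hellinger distance is subadditive over products, and the Hellinger distance bounds the total variation distance \cite[Section 2.4]{Tsybakov}.
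Averaging over the vibration, the two laws of $\xi_m|_{[0,T]}$ are within total variation $C\rho\sqrt{TJ^3}$.
This is at most $1/2$ for $\rho=2c(TJ^3)^{-1/2}$ with $c$ small.
Hence, for one of the two biases, the error is at least $\rho/2$ with probability at least $1/4$.
The same then holds for some fixed $p_0$.
\end{proof}


\section{Conclusion}\label{sec_conc}
For bounded motions on connected matrix Lie groups, the need for a velocity bound and for a state measurement is decided by the structure of the group.
In the presence of noise, a subspace of velocities can be left unbounded exactly when it is split.
With a noise free velocity sensor, boundedness determines the bias of randomly vibrating motions of bounded velocity exactly when there is no compact normal subgroup of positive dimension, and of all motions exactly when the group is simply connected and completely solvable.
A globally convergent observer is given in each positive case.
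Two questions remain open for the observer without a state measurement: whether it can be made consistent under persistent random noise in the velocity, and whether a smooth observer of fixed order can attain the parallel rate.


\end{document}
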